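# Sharp False-Alarm Guarantees for Monitoring-by-Betting with a Finite Calibration Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor for unstructured data can learn which shift to look for, provided that its bets are centered at the pre-change mean. Zhou et al. (2026) estimate this mean from a reused calibration set of size $m$. They show that the average run length (ARL) to a false alarm is at least the threshold $A=1/\alpha$ in the limit $m\to\infty$, assuming a Glivenko–Cantelli witness class and uniformly integrable alarm times. We remove both assumptions and bound the worst-case ARL of the same detector from both sides, for every $m$ and $A$. For bettors that do not see the calibration set, it lies between $cm\log(1+A/(cm))$ and $Cm\log(1+A/(Cm))+2$, with universal constants $c$ and $C$. The nominal level is therefore kept asymptotically exactly when $m\alpha\to\infty$, with a relative loss of order $1/(m\alpha)$ regardless of witness complexity. If the stakes may depend on the calibration set, the sharp order becomes $1/\sqrt{m\alpha}$. Finally, a per-step discount of order $\log(1/\alpha)/m$, with a constant-factor increase of the threshold, gives exact ARL control at every $m$.

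## 1 Introduction

Deployed AI systems produce streams of text and images whose future shifts are hard to anticipate. Monitoring-by-betting (Zhou et al., 2026) lets a bettor learn a witness function from the stream and stake its wealth on that function exceeding its pre-change mean. Since the mean is unknown, one held-out calibration set is used to estimate it in every round.

> **Plug-in monitoring game.** In round $t$:
> 1. The bettor uses the earlier observations to choose a witness $f_t$ and a stake $\lambda_t$.
> 2. It receives one new unit of wealth, and its total is multiplied by $1+\lambda_tr_t$, where $r_t$ is $f_t(X_t)$ minus the calibration average of $f_t$.
> 3. An alarm is raised if the total reaches $A=1/\alpha$.

Theorem 1 of Zhou et al. states that, for fixed $A$, the limit inferior of the ARL as $m\to\infty$ is at least $A$. This leaves three gaps. First, it gives no bound at a finite $m$, and no indication of how $m$ should grow with $A$. Second, it confines the witnesses to a Glivenko–Cantelli class, which is hard to verify when a language model invents the features. Finally, it assumes uniform integrability of the alarm times under study.

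We therefore ask: *how much run length can an arbitrary adaptive bettor lose by reusing $m$ calibration points?*

We show that reuse acts, in the worst case, like interest paid on the wealth at a rate of order $1/m$. The calibration error in a single round has the larger order $1/\sqrt m$. The main step is to prove that this first-order error cancels, although the witness is adaptive and the alarm time depends on the calibration set. We then construct bettors that attain the bounds, and a discounted detector that is valid at every sample size.

## 2 Related work

**E-detectors.** Shin et al. (2024) extended the procedure of Shiryaev (1963) and Roberts (1966) to nonparametric nulls, using bets that are conditionally fair. The closest work to ours is Zhou et al. (2026), who introduced the detector studied here and adopted the large-calibration asymptotics of Chu et al. (1996). We use their split of the wealth into a martingale and a drift. Their bound on the drift takes a supremum over witnesses and absolute values, and so cannot show a cancellation. Massiani et al. (2026) study asymptotic e-processes that are valid up to a growing horizon. Ramdas (2026), following Yakir, argues that ARL bounds should be accompanied by linear bounds on the probability of an early alarm. Theorems 2(c) and 3 give bounds of this form.

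**Monitoring against a finite reference sample.** Estimated parameters are a classical concern for control charts (Jensen et al., 2006; Gandy and Kvaløy, 2013). For a fixed scalar score, Shaer et al. (2026) and Liu et al. (2026) charge a confidence-band penalty of order $m^{-1/2}$ per unit stake. Their guarantee holds over an infinite horizon and conditionally on most reference samples, so it is of a stronger type than ours. Kuang and Xia (2026) obtain marginal validity from predictive ranks. Our results concern arbitrary changing witnesses and, like those of Zhou et al., average over the calibration set.

**Other exactly valid detectors.** Conformal detectors (Vovk, 2021), including the learned-score versions of Bhattacharyya and Ramdas (2026), control the ARL by ranking each observation against a growing sample. Saha and Ramdas (2026) minimize an e-detector over candidate pre-change laws. These are different procedures, and their guarantees do not cover the plug-in game. We know of no earlier finite-sample bound for it.

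## 3 The Monitoring Game at a Finite Calibration Size

All probabilities are taken under the null. The stream $X_1,X_2,\dots$ and the calibration set $\mathcal C_m=(Z_1,\dots,Z_m)$ are independent draws from an arbitrary law $P$. Write $\hat P_m$ for the empirical law of $\mathcal C_m$. With $U$ denoting independent randomness available to the bettor, let $\mathcal F_t=\sigma(U,X_1,\dots,X_t)$ and $\mathcal G_t=\sigma(\mathcal F_t,\mathcal C_m)$. Proofs are in Appendix A.

**Assumption 1.** The witness $f_t(x)\in[0,1]$ is a measurable function of $(U,X_1,\dots,X_{t-1},x)$. The stake $\lambda_t\in[0,1]$ is $\mathcal G_{t-1}$-measurable.

A *bettor* is any sequence $(f_t,\lambda_t)$ satisfying Assumption 1. It is *blind* if each $\lambda_t$ is $\mathcal F_{t-1}$-measurable. An affine change of scale covers witnesses in $[-B,B]$ with stakes at most $1/(2B)$, which is the range allowed by Zhou et al. Their experiments use a constant stake, so those bettors are blind.

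### 3.1 The plug-in detector

For $A=1/\alpha>1$, set $M_0=0$ and
$$
L_t=1+\lambda_t\big(f_t(X_t)-\hat P_mf_t\big),\qquad M_t=(1+M_{t-1})L_t,\qquad \tau=\inf\{t\ge1:M_t\ge A\}.
$$

**Definition 1 (Worst-case ARL).** $R(m,A)$ is the infimum of $\mathbb E\tau$ over all laws $P$ and all blind bettors.

Let $\Psi_k(A)=k\log(1+A/k)$. This is the time at which the solution of $x'=1+x/k$, $x(0)=0$, reaches $A$.

**Theorem 1.** *There are universal constants $0<c<C$ such that, for all $m\ge1$ and $A>1$,*
$$
\Psi_{cm}(A)\ \le\ R(m,A)\ \le\ \Psi_{Cm}(A)+2 .
$$
*In particular, if $m\to\infty$ and $\alpha=\alpha_m$, then $\liminf\alpha R(m,1/\alpha)\ge1$ if and only if $m\alpha\to\infty$.*

For $A\le m$, the worst-case shortfall $A-R(m,A)$ thus has order $A^2/m$, up to two observations. For fixed $m$, the worst-case ARL grows only logarithmically in the threshold. The lower bound follows from parts (b) and (c) of the next result.

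**Theorem 2.** *There is a universal constant $C_1$ such that the following hold for all $P$, $m\ge1$ and $A>1$.*

*(a) Every bettor satisfies $\mathbb E[M_\tau\mathbf 1\{\tau<\infty\}]\le\mathbb E\tau+C_1A\sqrt{A/m}$, and hence $\mathbb E\tau\ge A(1-C_1\sqrt{A/m})$.*

*(b) Every blind bettor satisfies $\mathbb E\tau\ge A(1-C_1A/m)$.*

*(c) Every bettor satisfies, for all $n\geq 1$,*
$$
\mathbb P(\tau\le n)\le\frac{2n}{m\log(1+A/m)},\qquad\text{and}\qquad\mathbb E\tau\ge\frac m4\log(1+A/m).
$$

Letting $m\to\infty$ in (a) gives both conclusions of Theorem 1 of Zhou et al., namely the asymptotic e-detector property and asymptotic ARL control. Neither their complexity condition nor their integrability condition is needed, and the convergence is uniform over laws and bettors.

### 3.2 A discounted detector with exact control

By Theorem 1, restoring an ARL of $A\gg m$ through the threshold alone requires a threshold exponential in $A/m$. A discount avoids this. For $\gamma\ge0$ and a threshold $b$, define $M^\gamma_0=0$ and
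$$
M_t^\gamma=e^{-\gamma}(1+M^\gamma_{t-1})L_t,\qquad\tau_{\gamma,b}=\inf\{t\ge1:M_t^\gamma\ge b\}.
$$

**Theorem 3.** *Let $m\ge1$, $\alpha\in(0,1)$, $b=300/\alpha$ and $\gamma=6400(\log b)/m$. For every $P$ and every blind bettor,*
$$
\mathbb P(\tau_{\gamma,b}\le n)\le\alpha n/2\quad\text{for all }n\geq 1,\qquad\text{and}\qquad\mathbb E\tau_{\gamma,b}\ge1/\alpha .
$$

The discount reduces the log-growth of the wealth by $\gamma$ per round and requires no knowledge of the witness class.

## 4 Worst-case betting strategies

Throughout this section $P$ is uniform on $[0,1]$. For a set $V$, write $p=P(V)$ and $\hat p=\hat P_m(V)$. The stake is $1/2$ unless stated otherwise. To *idle* is to use $f_t\equiv0$, so that the wealth increases by exactly one.

### 4.1 Bettors against the plug-in detector

The first bettor compounds the calibration error over a short period. It takes $V=[0,1/(2n)]$, uses $f_t=1-\mathbf 1_V$ for $n$ rounds, and then idles.

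**Proposition 1.** *Let $1\le n\le m$ and $A\ge200n$. This blind bettor has*
$$
\mathbb E\tau\le A+2-\frac{n^2}{200m}.
$$
*If its stake is changed to $\frac12\mathbf 1\{\hat p>p\}$, then $\mathbb E\tau\le A+1-n^{3/2}/(60\sqrt m)$.*

Taking $n=\lfloor A/200\rfloor$ shows that the rates in Theorem 2(a) and (b) are both sharp, up to an additive constant.

The second bettor takes $V=[0,1/(2m)]$, whose probability every calibration set misjudges: either $\hat p=0$ or $\hat p\ge2p$. It tries both directions in turn. With $N=\lceil2m(200+25\log(A/m))\rceil$, it repeats the following cycle: idle for $m$ rounds, use $\mathbf 1_V$ for $N$ rounds, idle for $m$ rounds, and use $1-\mathbf 1_V$ for $N$ rounds.

**Proposition 2.** *For $A\ge m$, this blind bettor has $\mathbb E[\tau\mid\mathcal C_m]\le m\,(1608+200\log(A/m))$.*

Both bettors use only indicators of intervals. Restricting the witnesses to this fixed Glivenko–Cantelli class would therefore leave Theorem 1 unchanged.

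### 4.2 A bettor against the discounted detector

Divide $[0,1]$ into $4m$ equal cells and time into blocks of $N=\lceil40m\log b\rceil$ rounds. In each block, the bettor uses $\mathbf 1_V$, where $V$ is a fresh uniformly random union of $j=\max\{1,\lceil40\gamma m\rceil\}$ cells.

**Proposition 3.** *For $0\le\gamma\le1/40$ and $b\ge e$, this blind bettor has $\mathbb E\tau_{\gamma,b}\le164\cdot2^{40\gamma m}\,m\log b$.*

Suppose that $A$ is large, $A\ge m^2$, and $b$ is polynomial in $A$. An ARL of $A$ then requires $\gamma$ to be at least of order $\min\{1,(\log A)/m\}$. This matches Theorem 3 whenever $\log A\le m$.

## 5 Discussion

The false-alarm behavior of the plug-in game is governed by $m\alpha$. The complexity of the witnesses does not affect the worst-case order, but tuning the stakes on the calibration set does.

Our constants are not optimized. They are too large to certify the choice $m=30$ that worked well in the experiments of Zhou et al., and the discount in Theorem 3 is small only for very large $m$. The upper bounds concern specially chosen bettors, so they do not contradict those experiments. Finding the best constants, and the optimal discount when $m\ll A\le m^{1+o(1)}$, remains open.

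## Appendix A: Proofs

### A.1 Comparison with the oracle game

We write $\lesssim$ for an inequality up to a universal constant. Define
$$
v_t=\operatorname{Var}_P(f_t),\quad \xi_t=(P-\hat P_m)f_t,\quad\delta_t=\lambda_t\xi_t,\quad\sigma_t^2=\lambda_t^2v_t,\quad s_t^2=\sigma_t^2+1/m.
$$
The oracle multiplier is $L_t^0=1+\lambda_t(f_t(X_t)-Pf_t)$, so $L_t=L_t^0+\delta_t$. Both multipliers lie in $[0,2]$. Given $\mathcal G_{t-1}$, the variable $L^0_t$ has mean $1$ and variance $\sigma_t^2$.

Given $\mathcal F_\infty$, the witness $f_t$ is fixed, and $\xi_t$ is an average of $m$ i.i.d. centered variables bounded by $1$. Hence
$$
\mathbb E[\xi_t\mid\mathcal F_\infty]=0,\qquad\mathbb E[\xi_t^2\mid\mathcal F_\infty]=\frac{v_t}m,\qquad\mathbb E[\xi_t^4\mid\mathcal F_\infty]\le\frac{3v_t^2}{m^2}+\frac{v_t}{m^3}.\tag{1}
$$
With $z_t=\sqrt m\,|\xi_t|/\sqrt{v_t+1/m}$, it follows that
$$
|\delta_t|\le z_ts_t/\sqrt m,\qquad\mathbb E[z_t^4\mid\mathcal F_\infty]\le3.\tag{2}
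$$

Let $a=A+1$ and $\varepsilon=\sqrt{a/m}$. For the rest of this subsection assume $a\le m$. Define
$$
H_t=1+M_t,\qquad K_0=1,\quad K_t=1+K_{t-1}L_t^0,\qquad D_t=H_t-K_t,
$$
and the stopping times
$$
\kappa=\inf\{t:K_t\ge2a\},\qquad\rho=\tau\wedge\kappa.
$$
We have $K_t\le5a$ for $t\le\kappa$. For $1\le t\le\rho$ we have $H_{t-1}<a$, $H_t\le3a$ and $|D_t|\le5a$. On $\{\kappa<\tau\}$ we have $|D_\rho|\ge a$.

The process $K_t-t$ is a $\mathcal G$-martingale. Optional stopping gives $\mathbb E[\kappa-t\mid\mathcal G_t]\le5a$ on $\{\kappa>t\}$. By Markov's inequality, $\mathbb P(\kappa>i\lceil10a\rceil)\le2^{-i}$ for every integer $i\ge0$. Therefore
$$
\mathbb E\kappa\le5a,\qquad\mathbb E\rho=\mathbb EK_\rho-1,\qquad\mathbb E\sum_{t\le\kappa}z_t^2\le\sqrt3\sum_{t\geq 1}\mathbb P(\kappa\ge t)^{1/2}\lesssim a.\tag{3}
$$

Put $\Pi_{s,t}=\prod_{r=s+1}^tL_r^0$. Since $D_t=D_{t-1}L_t^0+\delta_tH_{t-1}$,
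$$
K_t=\sum_{s=0}^t\Pi_{s,t},\qquad D_t=\sum_{s=1}^t\delta_sH_{s-1}\Pi_{s,t}.\tag{4}
$$
Each $(\Pi_{s,t})_{t\ge s}$ is a nonnegative martingale started at $1$. So, for every nonnegative $\mathcal G$-adapted sequence $g_s$,
$$
\mathbb E\sum_{s=1}^{\rho}g_s\Pi_{s,\rho}\le\mathbb E\sum_{s=1}^{\rho}g_s.\tag{5}
$$

**Lemma 1.** *Every bettor satisfies $\mathbb E|D_\rho|\lesssim\varepsilon a$. Every blind bettor also satisfies*
$$
\mathbb ED_\rho^2\lesssim\varepsilon^2a^2,\qquad\mathbb E\sum_{t\le\rho}|\delta_tD_{t-1}|\lesssim\varepsilon^2a.
$$

*Proof.* Each $Y\in\{H,K,D\}$ obeys a recursion $Y_t=Y_{t-1}L_t^0+g_t$ with $g_t$ predictable. Thus
$$
\mathbb E[Y_t^2-Y_{t-1}^2\mid\mathcal G_{t-1}]=\sigma_t^2Y_{t-1}^2+2Y_{t-1}g_t+g_t^2.\tag{6}
$$
Let $S_Y=\mathbb E\sum_{t\le\rho}|\delta_tY_{t-1}|$. The summands here and in (6) are bounded up to time $\rho$, and $\mathbb E\rho<\infty$. Hence $S_Y$ is finite and (6) may be summed to $\rho$. By Cauchy–Schwarz, (2), (3) and (6),
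$$
S_Y^2\lesssim\varepsilon^2\,\mathbb E\sum_{t\le\rho}s_t^2Y_{t-1}^2\lesssim\varepsilon^2\Big(\mathbb EY_\rho^2+\mathbb E\sum_{t\le\rho}(Y_{t-1}g_t)^-+\varepsilon^2a^2\Big).\tag{7}
$$
The last term comes from the $1/m$ in $s_t^2$.

For $Y=H$ we have $g_t=1+\delta_tH_{t-1}$. Then (7) gives $S_H^2\lesssim\varepsilon^2(a^2+aS_H)$, so $S_H\lesssim\varepsilon a$. By (4) and (5), $\mathbb E|D_\rho|\le S_H$.

Now let the bettor be blind, so that $\sigma_t$, $K_t$ and $\kappa$ are $\mathcal F_\infty$-measurable. Substitute $H=K+D$ in (4) to write $D_\rho=D'+D''$, where
$$
D'=\sum_{s\le\rho}\delta_sK_{s-1}\Pi_{s,\rho},\qquad D''=\sum_{s\le\rho}\delta_sD_{s-1}\Pi_{s,\rho}.
$$
Cauchy–Schwarz gives $(D')^2\le K_\rho\sum_{s\le\rho}\delta_s^2K_{s-1}^2\Pi_{s,\rho}$. Apply (5), extend the sum to $\kappa$, and use (1):
$$
\mathbb E(D')^2\le5a\,\mathbb E\sum_{s\le\kappa}\delta_s^2K_{s-1}^2=\frac{5a}m\,\mathbb E\sum_{s\le\kappa}\sigma_s^2K_{s-1}^2\le\frac{5a}m\,\mathbb EK_\kappa^2\lesssim\varepsilon^2a^2.
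$$
The second inequality is (6) for $Y=K$, summed to $\kappa$. Also $\mathbb E|D''|\le S_D$ by (5). Since $|D_\rho|\le|D'|+\min\{5a,|D''|\}$, we have $D_\rho^2\le2(D')^2+10a|D''|$. Therefore
$$
\mathbb ED_\rho^2\lesssim\varepsilon^2a^2+aS_D.\tag{8}
$$
Finally use (7) with $Y=D$ and $g_t=\delta_tH_{t-1}$. Together with (8), it gives $S_D^2\lesssim\varepsilon^2(\varepsilon^2a^2+aS_D)$. Hence $S_D\lesssim\varepsilon^2a$, and (8) finishes the proof. ∎

### A.2 Proof of Theorem 2

If $a>m$, parts (a) and (b) hold for large $C_1$, because $M_\tau\le2a$ on $\{\tau<\infty\}$ and $A>m/2$. For these two parts we may thus assume $a\le m$.

**Part (a).** By (3), $\mathbb EM_\rho=\mathbb E\rho+\mathbb ED_\rho$. Hence
$$
\mathbb E[M_\tau\mathbf 1\{\tau<\infty\}]\le\mathbb EM_\rho+2a\,\mathbb P(\kappa<\tau)\le\mathbb E\tau+3\,\mathbb E|D_\rho|,
$$
and Lemma 1 applies. If $\mathbb E\tau<\infty$, the left side is at least $A$, which gives the ARL bound.

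**Part (b): isolating the first-order drift.** Let $\Delta=(H_\rho-a)^+\le2a$ be the overshoot, and let
$$
T=\mathbb E\sum_{t\le\rho}\delta_tK_{t-1}.
$$
We have $H_\rho\ge a+\Delta-a\mathbf 1\{\kappa<\tau\}$ and $\mathbb P(\kappa<\tau)\le\mathbb ED_\rho^2/a^2$. Also $\mathbb ED_\rho=\mathbb E\sum_{t\le\rho}\delta_tH_{t-1}\le T+S_D$. By (3) and Lemma 1, for a universal $C_2$,
$$
\mathbb E\tau\ge\mathbb E\rho=\mathbb EH_\rho-1-\mathbb ED_\rho\ge A+\mathbb E\Delta-T-C_2\varepsilon^2a.\tag{9}
$$
It remains to show that $T-\mathbb E\Delta\lesssim\varepsilon^2a$.

**Part (b): cancellation.** A round contributes to $T$ only if the stream alone does not determine whether the game has ended. To quantify this, let
$$
q_t=\mathbb P(\rho\le t\mid\mathcal F_\infty),\qquad\varphi(q)=\min\{q,1-q\}^{3/4}.
$$
The variable $q_t$ is obtained by integrating $\mathcal C_m$ out of an event in $\mathcal G_t$, so it is $\mathcal F_t$-measurable. It increases from $q_0=0$ to $q_\kappa=1$.

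For a blind bettor, $\mathbb E[\delta_t\mid\mathcal F_\infty]=0$. We may therefore apply Hölder's inequality and (2) on either $\{\rho\ge t\}$ or its complement. This gives
$$
\big|\mathbb E[\delta_t\mathbf 1\{\rho\ge t\}\mid\mathcal F_\infty]\big|\le3^{1/4}\,\frac{s_t}{\sqrt m}\,\varphi(q_{t-1}).
$$
Let $h(x)=x^2+ax$. For $t\le\kappa$, the bounds $K_{t-1}<2a$ and $a\le m$, together with (6), give
$$
s_tK_{t-1}\le\sigma_tK_{t-1}+2\sqrt a\le\frac{3(\sigma_t^2K_{t-1}^2+a)}{\sqrt a}\le\frac3{\sqrt a}\,\mathbb E[h(K_t)-h(K_{t-1})\mid\mathcal F_{t-1}].
$$
The weight $\varphi(q_{t-1})\mathbf 1\{t\le\kappa\}$ is $\mathcal F_{t-1}$-measurable, so
$$
|T|\lesssim\frac1{\sqrt{am}}\,\mathbb E\sum_{t\le\kappa}\varphi(q_{t-1})\big(h(K_t)-h(K_{t-1})\big).\tag{10}
$$

Define $w_t=(\varphi(q_t)-\varphi(q_{t-1}))/(q_t-q_{t-1})$, with $0/0=0$. Since $\varphi(q_0)=\varphi(q_\kappa)=0$, summation by parts turns the sum in (10) into
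$$
-\sum_{t\le\kappa}(q_t-q_{t-1})\,w_t\big(h(K_t)-h(a)\big)=-\mathbb E\big[w_\rho\big(h(K_\rho)-h(a)\big)\mid\mathcal F_\infty\big].
$$
By Cauchy–Schwarz on each interval $[q_{t-1},q_t]$,
$$
\mathbb E[w_\rho^2\mid\mathcal F_\infty]=\sum_{t\le\kappa}(q_t-q_{t-1})w_t^2\le\int_0^1\varphi'(q)^2\,dq<2.
$$

Next, $|K_\rho-a|\le\Delta+|D_\rho|$. Indeed, $H_\rho=a+\Delta$ if $\rho=\tau$, and $H_\rho<a<K_\rho$ otherwise. Since $|h(K_\rho)-h(a)|\le7a|K_\rho-a|$, there is a universal $C_3$ with
$$
T\le C_3\varepsilon\,\mathbb E\big[|w_\rho|(\Delta+|D_\rho|)\big].
$$
Lemma 1 gives $\varepsilon\,\mathbb E|w_\rho D_\rho|\lesssim\varepsilon^2a$. For the overshoot, use $C_3\varepsilon|w_\rho|\le1+C_3^2\varepsilon^2w_\rho^2/4$ and $\Delta\le2a$ to get
$$
C_3\varepsilon\,\mathbb E[|w_\rho|\Delta]\le\mathbb E\Delta+C_3^2\varepsilon^2a.
$$
Thus $T-\mathbb E\Delta\lesssim\varepsilon^2a\le4A^2/m$, and (9) proves (b).

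**Part (c).** Here $m$ and $A$ are arbitrary. Put $Y_t=\log(1+M_t/m)$, $r_t=f_t(X_t)-\hat P_mf_t$, and
$$
\pi_t=\frac{\lambda_t(1+M_{t-1})}{m+1+M_{t-1}}\in[0,1).
$$
Then $m+M_t=(m+1+M_{t-1})(1+\pi_tr_t)$. Since $\log(1+x)\le x-x^2/4$ on $(-1,1]$,
$$
\mathbb E[Y_t-Y_{t-1}\mid\mathcal G_{t-1}]\le\frac1m+\pi_t\xi_t-\frac{\pi_t^2v_t}4\le\frac1m+\frac{\xi_t^2}{v_t}.
$$
When $v_t=0$ we have $\xi_t=0$ almost surely, and the ratio is read as $0$. By (1), $\mathbb EY_{\tau\wedge n}\le2n/m$. As $Y\ge0$, Markov's inequality gives the bound on $\mathbb P(\tau\le n)$.

Finally, as in Ramdas (2026, eq. (7)), if $\mathbb P(\tau\le n)\le n/N$ for all $n$, then
$$
\mathbb E\tau\ge\sum_{n\ge0}(1-n/N)^+\ge N/2.\tag{11}
$$
This gives the bound on the mean. ∎

### A.3 Proofs of Propositions 1–3

**Proposition 1.** Since the bettor idles after round $n$, we have $\tau\le n+\lceil(A-M_n)^+\rceil$. Hence
$$
\mathbb E\tau\le A+1-(\mathbb EM_n-n)+\mathbb E(M_n-A)^+.\tag{12}
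$$
Let $\delta=(\hat p-p)/2$. Then $\mathbb E[M_n\mid\mathcal C_m]=\sum_{k=1}^n(1+\delta)^k$ and $\mathbb E\delta^2=p(1-p)/(4m)\ge1/(16nm)$. All moments of a centered Bernoulli variable with $p\le1/2$ are nonnegative, so the same is true of $\delta$. Therefore
$$
\mathbb EM_n-n\ge\binom{n+1}3\mathbb E\delta^2\ge\frac{n^2-1}{96m}.
$$

For the last term of (12), note that $M_n\le n(1+\hat p/2)^n\le2ne^{n\delta}$. Since $\mathbb Ee^{n\delta}\ge1$ and $n\le m$,
$$
\mathbb E(e^{n\delta}-1)^2\le\mathbb Ee^{2n\delta}-1\le\exp\{mp(e^{n/m}-1-n/m)\}-1\le e^{n/(2m)}-1\le\frac nm.
$$
Applying $(x-A)^+\le(x-2n)^2/(4(A-2n))$ at $x=2ne^{n\delta}$ gives $\mathbb E(M_n-A)^+\le n^2/(198m)$. Substitution in (12) proves the first claim.

With the modified stake, the bound on $\mathbb E(M_n-A)^+$ still holds, since $M_n=n$ when $\hat p\le p$. Now
$$
\mathbb E[M_n\mid\mathcal C_m]=\sum_{k=1}^n(1+\delta^+)^k\ge n+n^2\delta^+/2.
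$$
The kurtosis of $\delta$ is at most $3+1/(mp(1-p))\le7$. By Hölder's inequality,
$$
\mathbb E\delta^+=\tfrac12\mathbb E|\delta|\ge\tfrac12\sqrt{\mathbb E\delta^2/7}\ge\frac1{22\sqrt{nm}}.
$$
The second claim follows from (12), because $n^2/m\le n^{3/2}/\sqrt m$ and $1/44-1/198>1/60$. ∎

**Proposition 2.** Condition on $\mathcal C_m$. Since $Np\ge200$, Chebyshev's inequality shows that the number of visits to $V$ in a stretch of $N$ rounds lies in $[0.9Np,1.1Np]$ with probability at least $1/2$. Consider this event.

If $\hat p=0$, the stretch using $\mathbf 1_V$ has $\sum\log L_t\ge0.9Np\log(3/2)$. If $\hat p\ge2p$, the stretch using $1-\mathbf 1_V$ has $L_t\ge(1+p)2^{-\mathbf 1_V(X_t)}$. As $\log(1+p)\ge0.81p$ for $p\le1/2$, it has $\sum\log L_t\ge(0.81-1.1\log2)Np$.

In both cases the sum is at least $Np/25\ge\log(A/m)$. The stretch starts with wealth at least $m$, so the wealth reaches $A$. These events are independent across cycles, and a cycle lasts $2(m+N)$ rounds. Thus $\mathbb E[\tau\mid\mathcal C_m]\le4(m+N)$, which gives the claim. ∎

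**Proposition 3.** Condition on $\mathcal C_m$. It occupies at most $m$ of the $4m$ cells and $j\le m$, so $\hat p=0$ with probability at least $2^{-j}$ in each block. Here $p=j/(4m)\ge10\gamma$ and $Np\ge10\log b\ge10$. Given $V$, Chebyshev's inequality yields at least $Np/2$ visits with probability at least $1/2$. On both events, the unit invested at the start of the block ends with discounted log-wealth at least
$$
\tfrac12Np\log(3/2)-\gamma N\ge Np/10\ge\log b.
$$
The blocks are conditionally independent, so $\mathbb E\tau_{\gamma,b}\le2^{j+1}N$. Now use $j\le40\gamma m+1$ and $N\le41m\log b$. ∎

### A.4 Proof of Theorem 1

Let $y=A/m$. Then $\Psi_{km}(A)=m\Psi_k(y)$, and $\Psi_k(y)$ increases with $k$.

**Lower bound.** Theorem 2 gives $R(m,A)/m\ge\max\{y-C_1y^2,\frac14\log(1+y)\}$. Take $c\le\min\{1,1/(6C_1)\}$. For $y\le1/(2C_1)$,
$$
\Psi_c(y)\le y(1+y/c)^{-1/2}\le y(1-C_1y).
$$
The first inequality is $\log(1+x)\le x/\sqrt{1+x}$. The second holds because $(1+y/c)^{-1/2}$ is convex and is at most $1-C_1y$ at both endpoints. For $y\ge1/(2C_1)$ and a small enough universal $c$,
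$$
\Psi_c(y)\le c\log(1/c)+c\log(1+y)\le\tfrac14\log(1+y).
$$

**Upper bound.** For $A\ge200$, apply Proposition 1 with $n=\lfloor\min\{m,A/200\}\rfloor$. For $A<200$, always idle, so that $\tau\le A+1$. In both cases, for a universal $c_0>0$,
$$
R(m,A)\le2+m\big(y-c_0\min\{1,y^2\}\big).
$$
Proposition 2 gives $R(m,A)\le C_0m(1+\log y)$ for $y\ge1$, with $C_0=1608$. Choose $y_0\ge1$ such that $\Psi_{2C_0}(y)\ge C_0(1+\log y)$ for $y\ge y_0$, and put $C=\max\{2C_0,y_0^2/(2c_0)\}$. This settles $y\ge y_0$. For $y\le y_0$,
$$
\Psi_C(y)\ge y-\frac{y^2}{2C}\ge y-c_0\min\{1,y^2\}.
$$

The last assertion of the theorem follows because $\Psi_k(y)/y$ is strictly decreasing in $y$, with limit $1$ at $0$. ∎

### A.5 Proof of Theorem 3

Let $\ell=\log b>5$. If $m<800\ell$, then $\gamma>8$ and $M_t^\gamma\le1$ for all $t$. If $m\ge b$, then $M_t^\gamma\le M_t$ and Theorem 2(c) give $\mathbb P(\tau_{\gamma,b}\le n)\le3n/b$. So assume $800\ell\le m<b$. We show that $\mathbb P(\tau_{\gamma,b}\le n)\le142n/b$. With (11), this proves the theorem.

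Write $E_t^{(j)}=\prod_{s=j}^tL_s$ for the wealth of the subgame started at $j$, and call $t-j+1$ its *age*. Then
$$
M_t^\gamma=\sum_{j\le t}e^{-\gamma(t-j+1)}E_t^{(j)}.
$$
We use the standard device of taking fractional powers of the wealth, with an exponent chosen according to age.

**Separating the calibration error.** Let $x_t$ be the least $x\ge0$ with $\delta_t\le\sigma_t\sqrt{2x/m}+x/m$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that an average of $m$ i.i.d. centered variables, bounded by $1$ and with variance $\sigma^2$, exceeds $\sigma\sqrt{2x/m}+x/(3m)$ with probability at most $e^{-x}$. Hence
$$
\mathbb P(x_t>x\mid\mathcal F_\infty)\le e^{-x},\qquad\mathbb E[e^{x_t/2}\mid\mathcal F_\infty]\le2.
$$
The event $\Omega_n=\{x_t\le\ell\text{ for all }t\le n\}$ fails with probability at most $n/b$.

Let $\mu=Pf_t$. If $\mu=1$, then $L_t^0=1$ almost surely and $\sigma_t=0$. Otherwise $L_t^0\ge1-\mu>0$ and $\sigma_t^2\le1-\mu$, and convexity gives
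$$
\mathbb E[1/L_t^0\mid\mathcal F_{t-1}]\le\frac{1-\mu}{1-\lambda_t\mu}+\frac{\mu}{1+\lambda_t(1-\mu)}\le2.
$$
For $\zeta\in(0,1/2]$, set $\theta=1-\zeta$ and
$$
d_t=\frac\ell m+\frac{\zeta\sigma_t^2}{96L_t^0}\in[0,1],\qquad\tilde L_t=L_t^0+d_t\le3.
$$
These variables are $\mathcal F_t$-measurable. The arithmetic–geometric mean inequality gives
$$
\sigma_t\sqrt{2x_t/m}\le\frac{\zeta\sigma_t^2}{96L_t^0}+\frac{48L_t^0x_t}{\zeta m}.
$$
Thus, on $\Omega_n$ and for $t\le n$,
$$
L_t\le\tilde L_t\exp\{48x_t/(\zeta m)\}.\tag{13}
$$

By Taylor's theorem, $y^\theta\le1+\theta(y-1)-\zeta(y-1)^2/24$ on $[0,3]$. Also $(\tilde L_t-1)^2\ge(L_t^0-1)^2/2-d_t$. Therefore
$$
\mathbb E[\tilde L_t^\theta\mid\mathcal F_{t-1}]\le1+\mathbb E[d_t\mid\mathcal F_{t-1}]-\zeta\sigma_t^2/48\le1+\ell/m.
$$
So $W_t^{(j)}=\prod_{s=j}^te^{-\ell/m}\tilde L_s^\theta$, taken to be $1$ for $t<j$, is a nonnegative $\mathcal F$-supermartingale.

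**A block of subgames.** Suppose $k=\zeta m/400\ge1$, and let $J$ be a set of at most $k$ consecutive starting times. We claim that, for $y>0$,
$$
\mathbb P\Big(\Omega_n\cap\Big\{\max_{t\le n}\sum_{j\in J:\ 1\le t-j+1\le k}E_t^{(j)}\ge y\Big\}\Big)\le3|J|\,e^{\zeta\ell/400}\,y^{-\theta}.\tag{14}
$$
The products in (14) involve a deterministic set of at most $2k$ rounds. Let $\Xi=\exp\{48\sum_sx_s/(\zeta m)\}$, with the sum over these rounds. Since $192k/(\zeta m)<1/2$, Jensen's inequality gives $\mathbb E[\Xi^2\mid\mathcal F_\infty]\le2$. The variable $W^*=\sup_t\sum_{j\in J}W_t^{(j)}$ is $\mathcal F_\infty$-measurable, and $\mathbb P(W^*\ge w)\le|J|/w$ by Ville's inequality.

By (13) and subadditivity of $x\mapsto x^\theta$, the event in (14) implies $\Xi W^*\ge y'$, where $y'=e^{-\zeta\ell/400}y^\theta$. Conditioning on $\mathcal F_\infty$ gives
$$
\mathbb P(\Xi W^*\ge y')\le\mathbb E\min\{1,2(W^*/y')^2\}\le\int_0^1\frac{\sqrt2\,|J|}{y'\sqrt u}\,du\le\frac{3|J|}{y'}.
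$$
This proves (14).

**Ages at most $m/800$.** Let $I=\lceil\log_2\ell\rceil$. For $1\le i\le I$, put
$$
\zeta_i=2^{-i},\qquad k_i=\zeta_im/400,\qquad\nu_i=\zeta_i\ell.
$$
Then $\nu_I\in(1/2,1]$, $k_I\ge1$ and $\sum_i1/\nu_i\le4$. For $i<I$, class $i$ consists of the ages in $(k_i/2,k_i]$. Class $I$ consists of the ages at most $k_I$. The discount factor in class $i$ is at most $e^{-\beta_i}$, where $\beta_i=8\nu_i$ for $i<I$ and $\beta_I=0$.

Suppose these classes together contribute at least $b/2$ to $M_t^\gamma$ at some $t\le n$. Then some class $i$ contributes at least $b/(8\nu_i)$. Partition $\{1,\dots,n\}$ into consecutive blocks of length $\lfloor k_i\rfloor$, with a possibly shorter last block. At time $t$, the starting times of class $i$ meet at most two blocks. For one of them, the sum in (14) is at least $y_i=be^{\beta_i}/(16\nu_i)$. Moreover,
$$
y_i^{-(1-\zeta_i)}\le\frac{16\nu_i}b\,e^{\nu_i-\beta_i/2}.
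$$
Summing (14) over blocks and classes, the probability that this happens on $\Omega_n$ is at most
$$
\frac{48n}b\sum_{i=1}^I\nu_ie^{1.0025\nu_i-\beta_i/2}\le\frac{48n}b\Big(e^{1.0025}+\sum_{r\ge0}2^re^{-2.9\cdot2^r}\Big)\le\frac{140n}b.
$$

**Ages above $m/800$.** Take $\zeta=1/2$. By Ville's inequality, $\sup_tW_t^{(j)}<b$ for all $j\le n$, except with probability at most $n/b$. When this holds together with $\Omega_n$, (13) shows that a subgame of age $r$ has $E_t^{(j)}\le b^2e^{98\ell r/m}$ for $t\le n$. The total discounted contribution of these ages is then at most
$$
b^2\sum_{r>m/800}e^{-6302\ell r/m}\le\frac{b^{-5}}{1-e^{-1/m}}\le2mb^{-5}<b/2.
$$

Outside three events of total probability at most $(1+140+1)n/b$, we therefore have $M_t^\gamma<b$ for all $t\le n$. ∎
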